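# OPTIMAL PREDICTIVE ENCODERS FOLD THE STATE UNDER A NEGATIVE GAP, AND ONE MORE COORDINATE GENERICALLY UNFOLDS IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stationary Gaussian controlled world, the sign of a spectral gap decides whether prediction selects linear state coordinates. When the gap is negative, nearby invertible encoders are known to beat the state, which suggests that behavior distorts the state without erasing any of it. We show that this never holds at the optimum. In every strictly contractive world with a negative gap, every dimension-matched local maximizer of the replicated-future score is a polynomial map under which almost every state shares its code with another state. Under an observability condition, the ordinary single-future objective then has no local optimum at all. Its best value is approached by hiding information in vanishing perturbations, and the excess risk with $K$-Lipschitz predictors is generically of exact order $K^{-2}$. One extra coordinate removes the obstruction. For almost every world with at least two actions and almost every behavior law, at every horizon, the optimal encoder with $d+1$ outputs determines the $d$-dimensional state almost surely. The width needed for linear recovery is unbounded.

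## 1 INTRODUCTION

A representation can fail a linear probe for two reasons. It may hold the state in curved coordinates, so that a better readout would succeed. It may also give different states the same code, so that no readout can.

Anonymous (2027), henceforth *TAS*, showed that the law $q$ of action words decides whether prediction selects linear coordinates. The criterion is the sign of

$$\Delta(q)=\lambda_{\min}(T_1(q))-\|T_2(q)\|_{\rm op},$$

where $T_k$ measures the predictability of degree-$k$ features. For $\Delta<0$, TAS constructs invertible encoders that score above the state, and interprets this phase as a change of coordinates without loss of information. Those encoders are improvements, but they are not optima. We ask: *when prediction rejects the state coordinates, can the state be recovered from what it selects instead?*

For a single transition matrix the answer is easy, because the optimum consists of polynomials in the retained linear coordinates. Noncommuting actions change the problem. The selected polynomials now involve the rejected coordinates, and $x_1x_2$ can outrank $x_2$. Since a map such as $(x_1,x_1x_2)$ is invertible almost everywhere, a nonlinear lossless optimum looks possible. We prove that it is impossible with $d$ outputs and typical with $d+1$.

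### 1.1 CONTRIBUTIONS AND ROADMAP

**Every optimum loses information (Section 3.2).** If $\Delta<0$, almost every fiber of an optimal encoder is infinite or has an even number of points. This needs no genericity and allows spectral ties. We also bound the decoding error explicitly.

**Ordinary prediction has no optimum (Section 3.3).** If the predictor sees only the code and the word, the improvement found by TAS never terminates: every encoder can be improved locally. We determine the rate at which predictor sensitivity buys accuracy.

**The exact lossless width (Section 3.4).** For almost every world and law, the smallest width with a lossless optimum is $d$ when $\Delta>0$ and $d+1$ when $\Delta<0$. Section 4 gives examples, including the length-five law of TAS.

## 2 RELATED WORK

**Identifiability of predictive representations.** Klindt et al. (2026) prove linear recovery in isotropic Gaussian worlds. Zhang et al. (2026) give a sufficient spectral condition for additive actions. TAS supplies our model, its Hermite decomposition, and the sharp criterion. We determine what happens at the optimum on the other side of that criterion.

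**Harmonics and lossy optima.** Harmonics of a slow variable are known to displace faster variables (Sprekeler et al., 2014). Wang & Gao (2026) give the threshold for whitened encoders of independent Gaussian factors. The preprint arXiv:2612.26987 studies failure at global JEPA optima, including a tradeoff for Lipschitz readouts on four states. Our results concern arbitrary noncommuting word laws, whose eigenfunctions have no product form, and our Lipschitz bound constrains the training predictor. Hiding a message in a small perturbation is an old idea (Witsenhausen, 1968; Chen & Wornell, 2001) that has also been observed in trained networks (Chu et al., 2017).

**Almost-sure embeddings and algebraic tools.** Barański et al. (2020) show that $d+1$ typically perturbed measurements determine a $d$-dimensional state almost surely, and that $d$ can fail on a circle. Their theorem perturbs the measurements freely. Ours are eigenfunctions, and only the action matrices and word probabilities can vary. We handle this by monodromy, in the manner of Harris (1979). We also use the Perron–Frobenius principle for positive maps (Evans & Høegh-Krohn, 1978), and prove the case we need.

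## 3 WHAT PREDICTION SELECTS UNDER A NEGATIVE GAP

### 3.1 THE CONTROLLED WORLD AND ITS TWO SCORES

Let $d\ge2$ and $X\sim\gamma=\mathcal N(0,I_d)$. Each action $a$ in a finite set $\mathcal A$ has a matrix $A_a$. A word $W\sim q$ of length $L$ is drawn independently of $X$. Given $W=w$,

$$Y=M_wX+\xi_w,\qquad M_w=A_{w_L}\cdots A_{w_1},\qquad \xi_w\sim\mathcal N(0,I-D_w),$$

where $D_w=M_wM_w^\top$ and the noise is independent of $X$. Throughout, $\|A_a\|_{\rm op}<1$, and some word of positive probability has $M_w\ne0$.

An *encoder of width $m$* is a measurable $h:\mathbb R^d\to\mathbb R^m$ with mean zero and identity covariance. The width is $d$ unless stated otherwise, and "local" refers to $L^2(\gamma)$. Put $P_wf(x)=\mathbb E[f(Y)\mid X=x,W=w]$. The scores of TAS are

$$F_q(h)=\sum_wq_w\|P_wh\|_2^2,\qquad B_q(h)=\mathbb E\big\|\mathbb E[h(Y)\mid h(X),W]\big\|^2\le F_q(h).$$

The first is estimated from two replicated futures. Maximizing the second is ordinary latent prediction with an unrestricted predictor. We write $F^\star$ for the maximum of $F_q$ at width $d$.

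We have $F_q(h)=\sum_i\langle h_i,L_qh_i\rangle$, where $L_q=\sum_wq_wP_w^*P_w$. This operator preserves each Hermite space $\mathcal H_k$ and acts there as

$$T_k=\sum_wq_wD_w^{\odot k}$$

(TAS, Lemma 5). If an element of $\mathcal H_k$ is identified with its leading form $p$, then $D^{\odot k}$ sends $p(x)$ to $p(Dx)$.

The *decoding error* of $h$ is

$$e(h)=\inf_{g\ \rm measurable}\Pr\{g(h(X))\ne X\}.$$

We call $h$ *lossless* if some $g$ has error zero. In that case $B_q(h)=F_q(h)$. For a polynomial map $h$, a *twin* of $x$ is a point $x'\ne x$ with $h(x')=h(x)$.

### 3.2 EVERY OPTIMUM FOLDS THE STATE SPACE

**Theorem 1 (Folding).** *Suppose $\Delta(q)<0$. Every local maximizer $h$ of $F_q$ is a global maximizer and agrees almost everywhere with a polynomial map. For almost every $x$, the fiber of this map through $x$ is infinite or has even cardinality. Moreover, $e(h)>0$.*

Two facts drive the proof. First, the most predictable quadratic feature can be taken to be an energy $x^\top Sx$ with $S\succeq0$. An encoder containing it misses a half-space. Second, the number of real solutions of a square polynomial system has the same parity for all generic right-hand sides. That number is zero in the missed half-space, so it is always even. Ties need a separate reflection argument.

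To quantify the loss, call $q$ *irreducible* if the matrices $D_w$ with $q_w>0$ share no invariant subspace other than $0$ and $\mathbb R^d$.

**Proposition 2 (Size of the loss).** *Let $q$ be irreducible with $\Delta(q)<0$. Then $S$ is positive definite and unique up to scale. Let $\kappa$ be its condition number. If the coordinates of a maximizer $h$ span exactly $d-s$ independent linear features, then*

$$e(h)\ge\tfrac14\exp\{-s(s+1)\}\,\kappa^{-s/2}.$$

*Suppose also that $s=1$ and that the maximizer is unique up to an orthogonal map. If $u$ is the rejected unit direction, then*

$$e(h)=\frac1\pi\arcsin\frac{u^\top Su}{\|Su\|}.$$

Neither expression contains $|\Delta|$. At a boundary law that is irreducible, the decoding error therefore jumps as the gap turns negative.

### 3.3 THE SINGLE-FUTURE OBJECTIVE HAS NO OPTIMUM

A predictor that sees only the code is penalized when twins have different forecasts. One might expect this penalty to select the best invertible encoder. No such encoder exists.

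Call $q$ *observable* if, for every maximizer $h^\star$ of $F_q$, almost no state has a twin under the enlarged map $(h^\star,(P_wh^\star)_{q_w>0})$. Theorem 4 shows that this condition is generic. Define the excess risk at predictor sensitivity $K$ by

$$\mathcal E(K)=\inf_{h,\ \mathrm{Lip}(g_w)\le K}\mathbb E\|h(Y)-g_W(h(X))\|^2-(d-F^\star).$$

**Theorem 3 (Nonattainment and its rate).** *In every world, $\sup_hB_q(h)=F^\star$. If $\Delta(q)<0$ and $q$ is observable, then $B_q$ has no local maximizer. If, in addition, the maximizer of $F_q$ is unique up to an orthogonal map, there are $c,C>0$, depending on the world and law, such that*

$$cK^{-2}\le\mathcal E(K)\le CK^{-2}\qquad(K\ge1).$$

Under these hypotheses, every maximizing sequence for $B_q$ approaches the fold of Theorem 1, up to orthogonal maps. The information that separates twins survives only in a perturbation of vanishing size, which the predictor must amplify.

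### 3.4 ONE MORE COORDINATE RESTORES THE STATE

**Theorem 4 (Generic unfolding).** *Fix $d\ge2$, $|\mathcal A|\ge2$ and $L\ge1$. For Lebesgue-almost every choice of strictly contractive action matrices and word law:*

1. *The maximizers of $F_q$ at widths $d$ and $d+1$ are unique up to orthogonal maps, and the width-$d$ maximizer has finite fibers.*
2. *The law is observable.*
3. *Every maximizer of $F_q$ at every width $m\ge d+1$ is lossless.*

**Corollary 5 (Exact lossless width).** *For almost every world and law as above, and every $m\ge d$, the following are equivalent:*

- *the width-$m$ maximizers of $F_q$ are lossless;*
- *$B_q$ has a maximizer of width $m$;*
- *$\Delta(q)>0$ or $m\ge d+1$.*

The difficulty in Theorem 4 is that two actions provide few parameters, while the selected polynomials can have exponentially many coefficients. We show that complex continuation in the parameters permutes the eigenfunctions of each degree arbitrarily, and independently across degrees. It then suffices to check one convenient selection of eigenfunctions, which need not be the leading ones.

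## 4 FROM THE GENERAL THEOREMS TO EXPLICIT WORLDS

### 4.1 THE LENGTH-FIVE NEGATIVE LAW IS TWO-TO-ONE

Consider the planar full-support law $q_-$ of TAS. Its Appendix I.4 shows that the three entries of $T_1$ are linearly independent functions of the law. Hence the $D_w$ span the symmetric matrices, and $q_-$ is irreducible. By Lemmas 6 and 7 below, the optimum is unique up to an orthogonal map and is spanned by

$$v^\top x\quad\text{and}\quad x^\top Sx-\operatorname{tr}S,\qquad S\succ0,$$

where $v$ is the top eigenvector of $T_1$. This map is exactly two-to-one off a line.

For the action matrices of TAS,

$$\det(A_1-tA_0)\approx0.5495t^2-0.0566t+0.3995,$$

which has no real root. Both matrices are invertible, so $A_0^\top u$ and $A_1^\top u$ are independent for every $u\ne0$. The forecasts $v^\top M_wx$ for two words differing only in their first action therefore determine $x$. Thus $q_-$ is observable, $B_{q_-}$ has no local maximizer, and $\mathcal E(K)=\Theta(K^{-2})$.

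### 4.2 TWO ACTIONS FOLD AND UNFOLD THE PLANE

Take $L=1$ and two equally likely actions $A_\pm=\sqrt{0.9}\,u_\pm u_\pm^\top$, where $u_\pm=(\sqrt{5/8},\pm\sqrt{3/8})$. The nonzero eigenvalues of $T_k$ are $0.9^k(1\pm4^{-k})/2$. The eigenfunctions are $\mathrm{He}_k(u_+^\top x)\pm\mathrm{He}_k(u_-^\top x)$, where $\mathrm{He}_k$ is the monic Hermite polynomial.

| Rank | Feature, up to scale | Eigenvalue |
|---|---|---|
| 1 | $x_1$ | 0.5625 |
| 2 | $5x_1^2+3x_2^2-8$ | 0.4303 |
| 3 | $x_1x_2$ | 0.3797 |
| 4, 5 | two cubics | 0.3702, 0.3588 |
| 6 | $x_2$ | 0.3375 |

Width two loses exactly the sign of $x_2$. Width three is lossless. A linear probe sees nothing of $x_2$ until width six.

### 4.3 LINEAR RECOVERY CAN LAG ARBITRARILY FAR BEHIND

Fix $n>d$. Let every action equal $\Lambda^{1/(2L)}$, where $\Lambda$ is diagonal with $\lambda_1=1/2$ and $0<\lambda_j<2^{-n}$ for $j\ge2$. The leading $n$ eigenfunctions are $\mathrm{He}_1(x_1),\dots,\mathrm{He}_n(x_1)$. The words "almost every" therefore cannot be removed from Theorem 4.

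By continuity, all nearby worlds have exactly one linear feature among their leading $n$ eigenfunctions. At every width up to $n$, a linear probe explains only a fraction $1/d$ of the state variance. Yet for almost all of these worlds and laws, width $d+1$ is already lossless.

## 5 DISCUSSION AND CONCLUSION

The gap of TAS governs information as well as coordinates. At matched width, a negative gap forces the replica objective to merge states and generically leaves ordinary prediction without an optimum. One spare coordinate generically repairs both failures.

These are population statements under whitening. They do not cover an exact Gaussian output constraint or the dynamics of training. The encoders attaining the upper bound in Theorem 3 may be discontinuous, while the lower bound covers all encoders. Theorem 4 gives almost-sure recovery but no bound on the decoder's conditioning.

## A GUIDE TO THE APPENDIX

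Appendix B proves Theorem 1, and Appendix C proves Proposition 2. Appendix D proves Theorem 3. Appendix E proves Theorem 4 and Corollary 5.

### A.1 STANDARD FACTS

We use two facts from algebraic geometry (Mumford, 1976).

**(G1)** If a polynomial map $\mathbb C^d\to\mathbb C^d$ has Jacobian determinant not identically zero, then all points outside some algebraic hypersurface have the same finite number of preimages. The Jacobian is invertible at these preimages.

**(G2)** Projections of constructible sets are constructible. A constructible subset of an irreducible complex variety either lies in a proper subvariety or is dense in the Euclidean topology. A connected smooth variety is irreducible.

We also use Gaussian hypercontractivity: $\|f\|_p\le(p-1)^{n/2}\|f\|_2$ for $p\ge2$ and polynomials of degree at most $n$ (Janson, 1997, Chapter 5). Interpolating between $L^1$ and $L^p$ and letting $p\downarrow2$ gives

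$$\|f\|_2\le \exp(n)\,\|f\|_1.\tag{A.1}$$

### A.2 THE MAXIMIZERS OF THE REPLICA SCORE

Choose $\rho<1$ with $D_w\preceq\rho I$ for all $w$. As in TAS, Lemma 7, $D_w^{\odot(k+1)}$ is a compression of $D_w^{\odot k}\otimes D_w\preceq\rho D_w^{\odot k}\otimes I$. Hence

$$0<\|T_{k+1}\|\le\rho\|T_k\|.\tag{A.2}$$

Thus $L_q$ is compact on centered functions. Let $\mu_1\ge\mu_2\ge\cdots$ be its positive eigenvalues, and let $E_{>t}$ and $E_{\ge t}$ be its spectral subspaces. Write $V_h$ for the span of the coordinates of $h$. The next lemma is a form of Ky Fan's principle.

**Lemma 6 (Spectral selection).** *A width-$m$ encoder is a local maximizer of $F_q$ exactly when $E_{>\mu_m}\subseteq V_h\subseteq E_{\ge\mu_m}$. It is then a global maximizer and a polynomial of degree at most $m$. For a maximizer $h^\star$ and any encoder $h$ of the same width,*

$$\frac{\mu_m-\mu_{m+1}}2\min_{Q\in O(m)}\|h-Qh^\star\|_2^2\le F_q(h^\star)-F_q(h)\le\|h-h^\star\|_2^2.\tag{A.3}$$

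*Proof.* Rotate a unit $f\in V_h$ by angle $t$ toward a centered unit $g\perp V_h$. The score changes by

$$\sin(2t)\langle f,L_qg\rangle+\sin^2t\,\{\langle g,L_qg\rangle-\langle f,L_qf\rangle\}.$$

At a local maximum, $V_h$ is therefore invariant and its spectrum dominates that of its complement. This gives the inclusions. Conversely, the inclusions give the maximal score $\sum_{i\le m}\mu_i$. By (A.2), $\mu_m\ge\|T_m\|>\|T_k\|$ for $k>m$, which bounds the degree.

Put $C_{ij}=\langle h_i,h_j^\star\rangle$, with singular values $s_i\le1$. Then $\eta=\operatorname{tr}(I-C^\top C)$ is the variance of $h$ outside $V_{h^\star}$, so $\eta\le\|h-h^\star\|_2^2$. The part of $h$ inside $V_{h^\star}$ falls short of $F_q(h^\star)$ by an amount in $[\mu_m\eta,\eta]$. The part outside contributes an amount in $[0,\mu_{m+1}\eta]$. Finally, $\min_Q\|h-Qh^\star\|_2^2=2\sum_i(1-s_i)\le2\eta$. □

In particular, the maximizer is unique up to an orthogonal map exactly when $\mu_m>\mu_{m+1}$.

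## B PROOF OF THE FOLDING THEOREM

**What must be proved.** One pair of twins would not suffice, since a map can fail to be injective only on a null set. We need twins for almost every state, whichever other features are selected and however ties are broken.

### B.1 THE BEST QUADRATIC FEATURE IS AN ENERGY

Identify $x^\top Zx-\operatorname{tr}Z$ with the symmetric matrix $Z$. Then $T_2$ becomes $\Phi(Z)=\sum_wq_wD_wZD_w$, which is self-adjoint for the Frobenius product. Put $\beta=\|T_2\|$ and $\mathcal Z=\ker(\Phi-\beta)$.

**Lemma 7 (Positivity).** *For $Z\in\mathcal Z$, the kernel of $Z$ is invariant under every $D_w$ with $q_w>0$, and hence under $T_1$. There is a nonzero $S\succeq0$ in $\mathcal Z$ with $\ker S\subseteq\ker Z$ for all $Z\in\mathcal Z$. If $q$ is irreducible, then $S\succ0$ and $\mathcal Z=\mathbb RS$.*

*Proof.* Write $Z=Z_+-Z_-$ and $|Z|=Z_++Z_-$. Since $\Phi$ preserves positive semidefiniteness,

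$$\langle|Z|,\Phi|Z|\rangle-\langle Z,\Phi Z\rangle=4\langle Z_+,\Phi Z_-\rangle\ge0.$$

The matrices $Z$ and $|Z|$ have equal norm, so $|Z|\in\mathcal Z$. If $Zu=0$, then

$$0=\beta\,u^\top|Z|u=\sum_wq_w(D_wu)^\top|Z|(D_wu),$$

so $ZD_wu=0$ whenever $q_w>0$.

Take $S=\sum_i|Z_i|$ over a basis of $\mathcal Z$. Under irreducibility, every singular element of $\mathcal Z$ vanishes. Thus $S\succ0$, and choosing a real $t$ with $Z-tS$ singular gives $Z=tS$. □

### B.2 A MISSED OPEN SET FORCES EVEN FIBERS

**Lemma 8 (Parity).** *Let $h:\mathbb R^d\to\mathbb R^d$ be polynomial, with $J=\det Dh\not\equiv0$, and suppose its image is not dense. Outside a hypersurface, every real $z$ has a finite, even number of real preimages, all regular.*

*Proof.* Let $n$ be the number of complex preimages in (G1). For real $z$ outside the hypersurface, the nonreal preimages form conjugate pairs. The number of real preimages is therefore congruent to $n$ modulo two. A hypersurface contains no open subset of $\mathbb R^d$, so some such $z$ has no real preimage. Hence $n$ is even. □

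### B.3 COMPLETING THE ARGUMENT

*Proof of Theorem 1.* By Lemma 6, $h$ is a polynomial global maximizer. By (A.2), every eigenvalue above $\beta$ belongs to $T_1$. Since $\Delta<0$, there are at most $d-1$ of them, so $\mu_d\le\beta$.

**Case 1: $J\equiv0$.** The derivative has its maximal rank, which is less than $d$, on an open set of full measure. By the constant rank theorem, fibers there have positive dimension.

In the remaining cases $J\not\equiv0$, so preimages of null sets are null.

**Case 2: $\mu_d<\beta$.** Then $x^\top Sx-\operatorname{tr}S\in V_h$. A nonzero linear combination of the outputs is bounded below, so the image lies in a half-space. Lemma 8 applies.

**Case 3: $\mu_d=\beta$.** Let $N\ne0$ be the span of the eigenvectors of $T_1$ with eigenvalue below $\beta$. Each element of $V_h$ is a sum of a linear feature vanishing on $N$ and a quadratic feature from $\mathcal Z$.

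Put $\tilde S=S+\Pi_{\ker S}\succ0$, where $\Pi$ denotes orthogonal projection. Let $R$ equal $-I$ on $N$ and $I$ on its $\tilde S$-orthogonal complement. Since $Rx-x\in N$, the linear features are $R$-invariant.

For $Z\in\mathcal Z$, the matrix $C=\tilde S^{-1}Z$ is $\tilde S$-self-adjoint. Its eigenspaces are $\ker Z$ and, for $t\ne0$, $\operatorname{ran}S\cap\ker(Z-tS)$. These are $T_1$-invariant by Lemma 7 and the symmetry of $T_1$. Hence $C$ commutes with $T_1$ and preserves $N$. It also preserves the $\tilde S$-orthogonal complement of $N$, so it commutes with $R$. Therefore

$$R^\top ZR=R^\top\tilde SRC=\tilde SC=Z.$$

Thus $h\circ R=h$. The fixed space of the involution $R$ is proper, so its image under $h$ is null. For almost every $x$, the fiber through $x$ therefore splits into $R$-pairs.

**Positive decoding error.** In each case there are a ball $U$, a diffeomorphism $\sigma$ from $U$ onto a disjoint open set, and $C_0<\infty$ such that

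$$h\circ\sigma=h\ \text{ on }U,\qquad\sigma_\#(\gamma|_U)\le C_0\gamma.\tag{B.1}$$

In Case 1, translate along the fibers in a constant-rank chart. In Case 2, apply the inverse function theorem at two regular twins. In Case 3, take $\sigma=R$. Shrinking $U$ gives the density bound.

Any decoder errs at $x$ or at $\sigma(x)$ for each $x\in U$. Hence $(1+C_0)e(h)\ge\gamma(U)>0$. □

## C PROOF OF THE DECODING BOUNDS

*Proof of Proposition 2.* Lemma 7 gives the claims about $S$. Normalize $\lambda_{\min}(S)=1$. Let $G$ be the set on which a given decoder is correct, so that $h$ is injective on $G$.

**Step 1: give twins equal density.** Let $N'$ be the $s$-dimensional common kernel of the linear features in $V_h$. Put $H=(S-I)^{1/2}$ and

$$x^\top\Sigma x:=x^\top Sx-\min_{y\in N'}\|H(x+y)\|^2=\|x\|^2+\|\Pi_{HN'}Hx\|^2.$$

The matrix $\Sigma-I$ is positive semidefinite, with rank at most $s$ and norm at most $\kappa-1$. Hence $\nu=\mathcal N(0,\Sigma^{-1})$ satisfies

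$$\nu\le\kappa^{s/2}\gamma.\tag{C.1}$$

The minimum above depends only on the retained linear features. The Lebesgue density of $\nu$ is therefore constant on fibers in Case 2 and $R$-invariant in Case 3.

In Case 3, $|\det R|=1$ gives $\nu(G^c)\ge1/2$, and (C.1) proves the bound. In Case 1, Fubini's theorem in constant-rank charts shows that $G$ is null. It remains to treat Case 2.

**Step 2: bound the degree of $J$.** Choose a basis of $V_h$ adapted to degree, with nonlinear degrees $k_1\le\cdots\le k_s$. Since $\|T_{k_j}\|\ge\mu_d$, (A.2) puts top eigenfunctions of $T_2,\dots,T_{k_j-1}$ in $V_h$. Thus $k_j-2\le j-1$, and

$$n:=\deg J\le\sum_j(k_j-1)\le s(s+1)/2.$$

**Step 3: count preimages.** By Lemma 8, almost every fiber has at least as many points outside $G$ as inside. The area formula gives $\int_G|J|\,d\nu\le\int_{G^c}|J|\,d\nu$. By Cauchy–Schwarz and (A.1),

$$\tfrac12\|J\|_{L^1(\nu)}\le\int_{G^c}|J|\,d\nu\le\nu(G^c)^{1/2}\exp(n)\|J\|_{L^1(\nu)}.$$

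Hence $\nu(G^c)\ge\exp(-2n)/4$, and (C.1) proves the bound.

**Step 4: the exact formula.** If the maximizer is unique, then $V_h=E_{\ge\mu_d}$ contains the energy. If also $s=1$, the fibers are the pairs $\{x,x'\}$ with

$$x'=x-2u\,(u+a)^\top x,\qquad u+a=\frac{Su}{u^\top Su},\qquad a\perp u.$$

This reflection preserves Lebesgue measure, so an optimal decoder returns the shorter twin. We have

$$\|x'\|^2-\|x\|^2=4\,\{(u+a)^\top x\}\,\{a^\top x\}.$$

For $a\ne0$, this is negative with probability equal to the angle between $u+a$ and $a$, divided by $\pi$. That angle is $\arcsin(1/\|u+a\|)$. For $a=0$ the twins are equally likely, and the error is $1/2$. □

## D PROOF OF NONATTAINMENT AND THE SHARP RATE

Orthogonality of conditional expectation splits the excess risk of any pair $(h,g)$ as

$$\{F^\star-F_q(h)\}+\sum_wq_w\|P_wh-g_w\circ h\|_2^2.\tag{D.1}$$

The minimum of the second term over measurable $g$ is $F_q(h)-B_q(h)$.

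### D.1 HIDING THE STATE IN A SMALL PERTURBATION

Truncating the state and quantizing on a fixed grid would lose logarithmic factors. A zigzag with occasional tall teeth avoids this loss.

**Lemma 9 (Coding).** *For each polynomial map $\Psi$ on $\mathbb R^d$ there is $C$ with the following property. For every $f\in L^2(\gamma;\mathbb R^d)$ and $\epsilon>0$, there are a measurable $\tilde f$ and a $(C/\epsilon)$-Lipschitz map $g$ with $\|\tilde f-f\|_2\le C\epsilon$ and $g\circ\tilde f=\Psi$.*

*Proof.* Let $k\ge1$ bound the degree of $\Psi$. Put $r(x)=(1+\|x\|)^{k-1}$, and define the homeomorphism $\phi(x)=r(x)x$. Since $r$ is nondecreasing in $\|x\|$,

$$\langle\phi(x)-\phi(x'),x-x'\rangle\ge\tfrac12\{r(x)+r(x')\}\|x-x'\|^2.$$

Also $\|\Psi(x)-\Psi(x')\|\le C\{r(x)+r(x')\}\|x-x'\|$. Hence $\Psi\circ\phi^{-1}$ is Lipschitz.

Partition $\mathbb R$ by a stationary renewal process with interval lengths $4H$, where $\Pr(H>t)=t^{-4}$ for $t\ge1$. On each interval, let $\chi$ move at unit speed from $0$ to $H$, then to $-H$, and back to $0$. Put

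$$\tau(z,y)=\min\{t\ge0:\chi(z+t)=y\},\qquad b=\max(1,|y|).$$

The wait from $z$ to the next renewal has a law independent of $z$. Its second moment is finite because $\mathbb EH^3<\infty$. The number of further intervals until one has $H\ge b$ is geometric with mean $b^4$. Each earlier interval has length at most $4b$. The successful interval attains $y$, and $\mathbb E[H^2\mid H\ge b]=2b^2$. Thus $\mathbb E\tau(z,y)^2\le Cb^{10}$, uniformly in $z$.

Define

$$\tilde f_i(x)=f_i(x)+\epsilon\,\tau\big(f_i(x)/\epsilon,\ \phi_i(x)\big).$$

All moments of $\phi(X)$ are finite. By Fubini's theorem, some realization of $\chi$ has $\tau$ finite everywhere and $\|\tilde f-f\|_2\le C\epsilon$. Since $\chi(\tilde f_i/\epsilon)=\phi_i$, we may take

$$g(z)=\Psi\circ\phi^{-1}\big(\chi(z_1/\epsilon),\dots,\chi(z_d/\epsilon)\big).\qquad\square$$

If $f$ is an encoder and $\epsilon$ is small, centering and whitening $\tilde f$ is an invertible affine change within $O(\epsilon)$ of the identity. We may therefore take $\tilde f$ to be an encoder. With $\Psi(x)=x$, this shows that lossless encoders are dense.

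### D.2 COMPLETING THE ARGUMENT

*Proof of Theorem 3.* **Step 1: no local maximizer.** The score $F_q$ is continuous and equals $B_q$ on a dense set. Hence $\sup B_q=F^\star$.

Suppose $h$ is a local maximizer of $B_q$. Approximating any nearby $h'$ by lossless encoders gives $F_q(h')\le B_q(h)\le F_q(h)$. Thus $h$ maximizes $F_q$ locally, and taking $h'=h$ gives $B_q(h)=F_q(h)$. Each $P_wh$ with $q_w>0$ is then almost surely a function of $h$. By (B.1), $P_wh\circ\sigma=P_wh$ almost everywhere on $U$. This contradicts observability.

**Step 2: the upper bound.** Apply Lemma 9 with $f=h^\star$, $\Psi=(P_wh^\star)_w$, and $\epsilon$ a constant multiple of $1/K$. For large $K$, this gives an encoder $h$ and $K$-Lipschitz maps with $g_w\circ h=P_wh^\star$. By (A.3) and contractivity of $P_w$, (D.1) is at most $2\|h-h^\star\|_2^2=O(K^{-2})$. Bounded $K$ is covered by $\mathcal E(K)\le d$.

**Step 3: the lower bound.** Take $U$ and $\sigma$ from (B.1) for $h^\star$. For a family $f=(f_w)$, define the seminorm

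$$[f]^2=\sum_wq_w\int_U\|f_w-f_w\circ\sigma\|^2d\gamma\le C\sum_wq_w\|f_w\|_2^2.$$

Observability gives $c_0=[(P_wh^\star)]>0$.

Suppose $(h,g)$ has excess risk $\varepsilon$. By (A.3) and (D.1), $\|h-Qh^\star\|_2\le C\sqrt\varepsilon$ for some orthogonal $Q$. Write

$$P_wQh^\star=P_w(Qh^\star-h)+(P_wh-g_w\circ h)+g_w\circ h.$$

The left side has seminorm $c_0$. The first two terms on the right have seminorm $O(\sqrt\varepsilon)$. Since $h^\star\circ\sigma=h^\star$, the third has seminorm at most $K[h]=K[h-Qh^\star]\le CK\sqrt\varepsilon$. Hence $c_0\le C(1+K)\sqrt\varepsilon$. □

## E PROOF OF GENERIC UNFOLDING

### E.1 OVERVIEW AND NOTATION

Let $\Theta$ be the complex vector space of parameters $\theta=((A_a),(q_w))$, with no contraction or normalization constraints. Each $T_k(\theta)$ is polynomial in $\theta$. Let $\Theta^\circ$ be the set on which each of $T_1,\dots,T_{d+1}$ has simple spectrum.

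Fix $\Lambda=\operatorname{diag}(\lambda_i)$, where the $\lambda_i$ are reciprocals of distinct primes. The products $\lambda^\alpha$ are then all distinct. For a real vector $b$, take $A_0=\Lambda^{1/(2L)}$ and $A_1=(bb^\top)^{1/(2L)}$. Give the constant words $0^L$ and $1^L$ weights $1$ and $\epsilon$, and give all other words weight zero. This yields the test family

$$T_k=\Lambda^{\odot k}+\epsilon(bb^\top)^{\odot k},\qquad\epsilon\in\mathbb C.\tag{E.1}$$

At $\epsilon=0$ its eigenfunctions are $\mathrm{He}_\alpha(x)=\prod_i\mathrm{He}_{\alpha_i}(x_i)$, with eigenvalues $\lambda^\alpha$. Thus $\Theta^\circ$ is the complement of a hypersurface and is connected.

Fix degrees $k_1,\dots,k_m\le d+1$, with each $k$ occurring at most $\dim\mathcal H_k$ times. Let $\Omega$ consist of a parameter $\theta\in\Theta^\circ$ together with distinct eigenlines $\mathbb Cf_i$ of $T_{k_i}(\theta)$, for $i=1,\dots,m$. This is a smooth variety and a finite covering of $\Theta^\circ$. We show that it is irreducible and then find an open set on which twins are absent.

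### E.2 ALL SELECTIONS OF EIGENFUNCTIONS ARE CONNECTED

**Lemma 10 (Monodromy).** *The variety $\Omega$ is irreducible.*

*Proof.* Take $b=(1,\eta,\dots,\eta)$ with $\eta>0$ in (E.1), and put $p_k=\dim\mathcal H_k$. The perturbation has rank one, with diagonal entries $m_\alpha=\binom k\alpha b^{2\alpha}>0$. Hence

$$\det(t-T_k)=\{1-\epsilon G_k(t)\}\prod_{|\alpha|=k}(t-\lambda^\alpha),\qquad G_k(t)=\sum_{|\alpha|=k}\frac{m_\alpha}{t-\lambda^\alpha}.$$

The eigenvalues are the preimages of $\epsilon$ under the rational map $1/G_k$, which has degree $p_k$.

**Step 1: one degree.** The weight at $\lambda_1^k$ equals one, and all other weights tend to zero as $\eta\to0$. On a small fixed disc around another pole $a=\lambda^\alpha$, write $G_k(t)=m_\alpha/(t-a)+r(t)$. There $r(t)\to1/(t-\lambda_1^k)$ uniformly.

The critical equation $(t-a)^2r'(t)=m_\alpha$ has two solutions near $a$. Their critical values are

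$$r(a)\pm2\sqrt{m_\alpha r'(a)}\,(1+o(1)).$$

These two values differ, and their common limit $1/(a-\lambda_1^k)$ is different for different $a$. For small $\eta$ we obtain $2p_k-2$ distinct, finite, nonzero critical values. A rational map of degree $p_k$ has exactly $2p_k-2$ critical points with multiplicity, so these are all of them and each is simple.

A loop around one branch point in the $\epsilon$-plane therefore transposes two eigenvalues. These transpositions generate a transitive group, because the $t$-sphere minus a finite set is connected. A transitive group generated by transpositions is the full symmetric group.

**Step 2: all degrees together.** Fix $\eta$ small enough for all $k\le d+1$. Replacing $b$ by $\sqrt\zeta\,b$ multiplies the branch points of degree $k$ by $\zeta^{-k}$. For all but finitely many $\zeta>0$, the branch sets of different degrees are disjoint. A loop around a branch point of one degree then acts trivially in every other degree.

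The joint monodromy is therefore the product of the symmetric groups, which acts transitively on a fiber of $\Omega\to\Theta^\circ$. Hence $\Omega$ is connected, and (G2) applies. □

### E.3 AN OPEN CONDITION THAT EXCLUDES TWINS

Let $f_1,\dots,f_{d+1}$ be complex polynomials of bounded degree, with $\deg f_i\le k_i$ for $i\le d$. Call $x\in\mathbb C^d$ *resolved* if:

- (a) the degree-$k_i$ parts of $f_1,\dots,f_d$ have no common nonzero root;
- (b) the Jacobian of $(f_1,\dots,f_d)$ is invertible at $x$;
- (c) $x$ has no complex twin under $(f_1,\dots,f_{d+1})$.

**Lemma 11 (Openness).** *Being resolved is an open condition on $x$ and the coefficients.*

*Proof.* Conditions (a) and (b) are open. Suppose $f^{(n)}\to f$, $x_n\to x$, and $x_n$ has a twin $x_n'$ under $f^{(n)}$. If $x_n'$ were unbounded, a subsequential limit of $x_n'/\|x_n'\|$ would violate (a). By (c), therefore, $x_n'\to x$. A subsequential limit of $(x_n'-x_n)/\|x_n'-x_n\|$ then lies in the kernel of the Jacobian, contradicting (b). □

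**Lemma 12 (Two resolved configurations).** *Let $k_1=1$. In each of the following settings, some $(\omega,x)\in\Omega\times\mathbb C^d$ is resolved:*

1. *$m=d$, and $f_{d+1}(x)=f_1(M_{1^L}x)$ is the forecast of $f_1$ under the word $1^L$.*
2. *$m=d+1$, and $k:=k_{d+1}\ge2$.*

*Proof.* Use (E.1) with $b_1=1$. At $\epsilon=0$, select $f_i=\mathrm{He}_{k_i}(x_i)$ for $i\le d$. Condition (a) holds. Choose $x_2,\dots,x_d$ so that (b) holds. Every twin $x'$ under $(f_1,\dots,f_d)$ has $x_1'=x_1$, and $(x_2',\dots,x_d')$ lies in a finite set independent of $x_1$. Choose real $c_2,\dots,c_d$ such that

$$\sum_{j\ge2}c_j(x_j'-x_j)\ne0\quad\text{for all these twins}.\tag{E.2}$$

In setting 1, $f_{d+1}$ is a nonzero multiple of $b^\top x$. Taking $b_j=c_j$ gives (c).

In setting 2, let $f_{i,\epsilon}$ be the analytic continuations of the selected eigenfunctions, and let $f_{d+1,\epsilon}$ continue $\mathrm{He}_k(x_1)$. Normalize each to have coefficient one on its initial Hermite polynomial. The perturbation sends the leading form $x_1^k$ to $(b^\top x)^k$. First-order perturbation theory gives

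$$f_{d+1,\epsilon}=\mathrm{He}_k(x_1)+\epsilon\sum_{|\alpha|=k,\ \alpha_1<k}\binom k\alpha\frac{b^\alpha\,\mathrm{He}_\alpha(x)}{\lambda_1^k-\lambda^\alpha}+O(\epsilon^2),$$

$$f_{1,\epsilon}=x_1+\epsilon\sum_{j\ge2}\frac{b_jx_j}{\lambda_1-\lambda_j}+O(\epsilon^2).$$

Hence $g_\epsilon=\{f_{d+1,\epsilon}-\mathrm{He}_k(f_{1,\epsilon})\}/\epsilon$ converges coefficientwise to

$$g_0=k(\lambda_1^{1-k}-1)\,x_1^{k-1}\sum_{j\ge2}\frac{b_jx_j}{\lambda_1-\lambda_j}+\text{terms of degree at most }k-2\text{ in }x_1.$$

Take $b_j=(\lambda_1-\lambda_j)c_j$. By (E.2), for large $x_1$ the polynomial $g_0$ separates $x$ from each of its finitely many twins. Thus $x$ is resolved for $(f_1,\dots,f_d,g_0)$.

By Lemma 11, $x$ is resolved for $(f_{1,\epsilon},\dots,f_{d,\epsilon},g_\epsilon)$ when $\epsilon\ne0$ is small. Replacing $g_\epsilon$ by $f_{d+1,\epsilon}$ does not change the fibers. □

### E.4 RETURNING TO REAL WORLDS

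*Proof of Theorem 4.* Consider either setting of Lemma 12. The pairs $(\omega,x)$ for which $x$ has a complex twin form a constructible subset of $\Omega\times\mathbb C^d$. By Lemmas 11 and 12, this subset misses a nonempty open set. By Lemma 10 and (G2), it lies in a proper subvariety.

Since $\dim\Omega=\dim\Theta$, its projection to $\Theta\times\mathbb C^d$ lies in a hypersurface, whose real points are Lebesgue-null. There are finitely many degree lists. By Fubini's theorem, for almost every real $\theta$, almost no real $x$ has a twin, simultaneously for all selections in both settings.

Similarly, (a) fails only on a proper subvariety of $\Omega$. Where (a) holds, the complex fibers of $(f_1,\dots,f_d)$ are bounded algebraic sets, hence finite.

The eigenvalues of $T_1\oplus\cdots\oplus T_{d+1}$ are distinct at $\epsilon=0$ in (E.1), so they are distinct for almost every $\theta$. All these properties are unchanged by positive scaling of $q$. They therefore hold for almost every contractive world and normalized law.

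Fix such a world and a law of full support. By (A.2), eigenvalues in degrees above $d+1$ are smaller than $\mu_{d+1}$. Hence $\mu_d>\mu_{d+1}>\mu_{d+2}$. The maximizers at widths $d$ and $d+1$ are thus unique up to orthogonal maps. Each is spanned by eigenfunctions of degree at most $d+1$, including the linear top eigenfunction.

Finiteness of the fibers now gives part 1, and setting 1 gives part 2. At width $d+1$ some selected eigenfunction is nonlinear, so setting 2 applies after reordering. The points without twins form a semialgebraic set of full measure. The inverse on its image is semialgebraic, hence measurable, so the maximizer is lossless. Every wider maximizer contains these $d+1$ features in its span, which proves part 3. □

*Proof of Corollary 5.* Distinctness of the eigenvalues gives $\Delta\ne0$ almost everywhere. If $\Delta>0$, then $\mathcal H_1$ is the leading $d$-dimensional eigenspace, and every maximizer of width $m\ge d$ contains it. If $m\ge d+1$, Theorem 4 applies. In both cases the maximizers of $F_q$ are lossless, so they also maximize $B_q$. If $\Delta<0$ and $m=d$, Theorem 1 rules out a lossless maximizer of $F_q$, and Theorems 3 and 4 rule out a maximizer of $B_q$. □
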